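# When does diffusion guidance improve individual samples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion guidance is known to improve a suitable reward on average. We ask what fraction of individual samples it improves when the guided and unguided samplers share their noise. Let the base distribution be log-concave with condition number $\kappa$, and let the reward gradients differ in direction by at most $\omega$. Put $\gamma=\arcsin\frac{\kappa-1}{\kappa+1}$ and $\rho=\frac12\log\kappa$. We prove that the worst-case fraction equals one exactly when $\omega+\gamma+\rho\le\pi/2$. It remains positive when $\omega+2\gamma<\pi/2$, and is zero when $\omega+2\gamma>\pi/2$. These boundaries are the same for reward guidance and classifier-free guidance (CFG), for every guidance scale, and in every dimension $d\ge2$. In the last phase, CFG with exact scores can turn nearly every confidently correct sample into a confidently wrong one. We also obtain an exact criterion for Gaussian mixtures, a separation between deterministic and stochastic sampling, and the sharp threshold $\kappa=e^\pi$ for exponential tilting.

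## 1 Introduction

A diffusion model converts a random seed, consisting of Gaussian noise vectors, into a sample by repeated denoising (Ho et al., 2020). Guidance adds a term that favors a class or a reward (Dhariwal and Nichol, 2021; Ho and Salimans, 2021). To see its effect on one sample, one runs the model twice with the same seed. Schematically,

$$
\begin{aligned}
Y^0_{n-1}&=\text{denoise}(Y^0_n)+\text{noise}_n,\\
Y^w_{n-1}&=\text{denoise}(Y^w_n)+w\cdot\text{guidance}(Y^w_n)+\text{noise}_n .
\end{aligned}
$$

We call the probability that the second output is at least as good as the first the *win rate*.

### 1.1 Average and sample-wise improvement

**Improvement on average.** Jiao, Chen and Li (2025), extending Li and Jiao (2025), treat reward guidance and CFG in a common framework. For general data, they prove that reward guidance raises the expected reward, and that CFG lowers the expected reciprocal of the classifier probability.

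**Improvement of individual samples.** Figures 1 and 2 of that paper report the proportion of paired trials in which CFG improves the classifier probability. The proportion is below one, and the authors suggest that a small subset of samples may be harmed. Their theorems do not bound the size of this subset.

The closest earlier guarantee is due to Wu et al. (2024), who prove that no sample is harmed in Gaussian mixtures with weakly correlated centers. We are not aware of a sharp condition, or of a bound on the win rate when some samples are harmed. This leads to our question:

*When does guidance improve every sample, and when can it harm nearly all of them?*

### 1.2 Main contributions: a phase diagram for the win rate

We answer this question in terms of the condition number $\kappa$ and the angular spread $\omega$. With $\gamma$ and $\rho$ as in the abstract, the worst case is as follows.

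| Regime | Worst-case win rate |
|---|---|
| $\omega+\gamma+\rho\le\pi/2$ | $1$ |
| $\omega+2\gamma<\pi/2<\omega+\gamma+\rho$ | strictly between $0$ and $1$ |
| $\omega+2\gamma>\pi/2$ | $0$ |

In the first two regimes, guidance also improves every quantile of the reward. The analysis has three further consequences.

- *Gaussian mixtures.* With identity covariances, CFG improves every sample if and only if no two competing means subtend an obtuse angle at the target mean.
- *Deterministic sampling.* There are models on which the probability flow ODE improves every sample while the stochastic sampler harms nearly all of them.
- *Exponential tilting.* Exact guidance toward a linear reward is guaranteed to improve every sample if and only if $\kappa\le e^\pi$.

### 1.3 Organization

Section 2 describes the samplers, and Section 3 states the results. Section 4 covers further related work. The main proofs are in Section 5, followed by a conclusion in Section 6. The appendices prove two auxiliary lemmas and the corollaries.

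## 2 Background

### 2.1 Guided diffusion models

Fix a base distribution $p$ on $\mathbb R^d$, a quality function $f$, and a sign $\varsigma\in\{+1,-1\}$. Let $p^{\sf wt}\propto e^{\varsigma f}p$. Write $p_{1-t}$ for the density of $\sqrt t X+\sqrt{1-t}\,Z$, where $X\sim p$ and $Z\sim\mathcal N(0,I)$ are independent, and define $p^{\sf wt}_{1-t}$ likewise. The sampler of Jiao, Chen and Li (2025) with scale $w\ge0$ is

$$
dY^w_t=\Big(\tfrac12Y^w_t+\nabla\log p_{1-t}(Y^w_t)+w\varsigma\,\nabla\log\frac{p^{\sf wt}_{1-t}}{p_{1-t}}(Y^w_t)\Big)\frac{dt}t+\frac{dB_t}{\sqrt t},\qquad 0<t<1. \tag{1}
$$

It covers two methods.

- **Reward guidance:** $\varsigma=+1$, the base $p$ is the data distribution, and the reward is $e^f$.
- **CFG:** $\varsigma=-1$, the base $p$ is the distribution of class $c$, and $f(x)=\log p(c\mid x)$. Then $p^{\sf wt}$ is the unconditional distribution.

### 2.2 A change of coordinates

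We use the coordinates of stochastic localization (Eldan, 2013; Montanari, 2023). Let $\mathbb E_{s,\theta}$ denote expectation under the posterior proportional to $e^{\langle\theta,x\rangle-s\|x\|^2/2}p(dx)$. Let $\Lambda_s(\theta)$ be the logarithm of its normalizing constant. The posterior mean is $m_s=\nabla\Lambda_s$, and the covariance is $\Sigma_s=\nabla^2\Lambda_s$.

Set $s=t/(1-t)$ and $\theta^w_s=\sqrt t\,Y^w_t/(1-t)$. The score at $Y_t^w$ equals $(\sqrt t\,m_s(\theta^w_s)-Y^w_t)/(1-t)$, so (1) becomes

$$
d\theta^w_s=\big(m_s(\theta^w_s)+wg_s(\theta^w_s)\big)ds+dW_s,\qquad
g_s(\theta)=\varsigma\nabla_\theta\log\mathbb E_{s,\theta}[e^{\varsigma f}], \tag{2}
$$

where $W$ is a Brownian motion. Starting (1) from any fixed point at a time tending to zero gives $\theta^w_0=0$, which we adopt. The unguided process $\theta^0$ has the law of $(sX+W_s)_{s\ge0}$, with $X\sim p$ independent of $W$.

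### 2.3 The win rate

The output is $Y^w=\lim_{t\uparrow1}Y^w_t=\lim_{s\to\infty}\theta^w_s/s$. Since the initial point is forgotten, the seed is the noise path. As in Wu et al. (2024), we drive both samplers by the same $W$. Define

$$
\mathsf{win}=\mathbb P\big(f(Y^w)\ge f(Y^0)\big).
$$

Throughout, "improves" allows equality, and all scores are exact.

## 3 Main results

### 3.1 A unified phase diagram

**Assumption 1.** We have $p\propto e^{-V}$, where $V$ is smooth and $\alpha I\preceq\nabla^2V\preceq\kappa\alpha I$ for some $\alpha>0$.

**Assumption 2.** The function $f$ is $C^1$ with bounded gradient, and any two nonzero values of $\nabla f$ make an angle of at most $\omega$.

The function $f$ need not be concave, and $p^{\sf wt}$ may be multimodal. Define

$$
\gamma=\arcsin\frac{\kappa-1}{\kappa+1},\qquad \rho=\frac12\log\kappa .
$$

Then $\gamma=\arcsin(\tanh\rho)\le\rho$, with strict inequality when $\kappa>1$.

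#### 3.1.1 Intuition: the effect of a single push

Restart the unguided dynamics from $z$ at time $s$, keeping the same noise. Let $\Phi_\tau(s,z)$ be the Jacobian in $z$ of its position at time $\tau\ge s$, and set $\Psi(s,z)=\lim_{\tau\to\infty}\Phi_\tau(s,z)/\tau$. This matrix converts a push at time $s$ into a displacement of the output.

**Lemma 1.** *Under Assumptions 1 and 2, the limits $\Psi$ and $Y^w$ exist almost surely, and*

$$
Y^w-Y^0=w\int_0^\infty\Psi(s,\theta^w_s)\,g_s(\theta^w_s)\,ds. \tag{3}
$$

*Each $g_s(\theta)$ is an average of vectors $\mathsf T\nabla f(x)$, where $\mathsf T$ turns every vector by an angle of at most $\gamma$. Each $\Psi(s,z)$ turns every vector by an angle of at most $\rho$.*

A reward gradient is thus turned twice before it moves the output. The result is judged against another gradient, which may point a further $\omega$ away. No harm is possible if these three angles sum to at most $\pi/2$.

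The full rotation $\rho$ can occur with positive probability. However, a rotation noticeably larger than $\gamma$ cannot occur with probability close to one. This difference produces the second boundary.

#### 3.1.2 Theoretical guarantees

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $d\ge1$, every $w>0$ and either sign $\varsigma$:*

*(a) If $\omega+\gamma+\rho\le\pi/2$, then $\mathsf{win}=1$.*

*(b) If $\omega+2\gamma<\pi/2$, then $\mathsf{win}\ge\kappa^{-180/\delta^2}$, where $\delta=\cos\omega\cos(\omega+2\gamma)$.*

*(c) If $\omega+2\gamma\le\pi/2$, then $f(Y^w)$ stochastically dominates $f(Y^0)$.*

The bound in (b) can be very small, but it does not depend on the dimension, the guidance scale or the magnitude of $f$. For CFG, part (c) covers every increasing function of the classifier probability, including the logarithm used in the Inception Score.

#### 3.1.3 Sharpness

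**Theorem 2.** *Fix $d\ge2$, $w>0$, a sign $\varsigma$ and $\varepsilon\in(0,1)$. There are instances satisfying Assumptions 1 and 2 with the following properties.*

*(a) If $\omega+\gamma+\rho>\pi/2$, some instance has $\mathsf{win}<1$.*

*(b) If $\omega+2\gamma>\pi/2$, some instance has $\mathsf{win}\le\varepsilon$.*

*(c) If $\omega+2\gamma>\pi/2$ and $\varsigma=-1$, there is a three-class model with a linear softmax Bayes classifier for which*

$$
\mathbb P\big(p(c\mid Y^0)\ge1-\varepsilon\ \text{ and }\ p(c\mid Y^w)\le\varepsilon\big)\ge1-\varepsilon .
$$

For example, if $f$ is an increasing function of one linear feature, then $\omega=0$. The two boundaries are then $\kappa\approx5.21$ and $\kappa=3+2\sqrt2\approx5.83$.

Our instances for (a) and (b) harm samples by small amounts. Those for (c) cause a large loss and use a target class of small prior probability. They are consistent with the average guarantee of Jiao, Chen and Li (2025), because the unguided mean $\mathbb E[1/p(c\mid Y^0)]=1/p(c)$ is dominated there by very rare samples.

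### 3.2 Consequences for specific models

#### 3.2.1 Classifier-free guidance for Gaussian mixtures

For Gaussian mixtures, the angle condition is necessary for each individual model.

**Corollary 1 (An exact criterion).** *Let finitely many classes have laws $\mathcal N(\mu_j,I)$ and positive priors. For any $w>0$, CFG toward class $c$ has $\mathsf{win}=1$ if and only if*

$$
\langle\mu_i-\mu_c,\mu_j-\mu_c\rangle\ge0\qquad\text{for all }i,j.
$$

#### 3.2.2 Deterministic sampling

The guided probability flow ODE is obtained from (1) by halving the drift and removing the noise. Its seed is its initial point.

**Corollary 2 (Deterministic guidance).** *Suppose Assumptions 1 and 2 hold and $\omega+\gamma+\rho/2\le\pi/2$. Then guidance improves the ODE output for every initial point, every $w>0$ and either sign.*

Take $\omega=0$ and $6\le\kappa\le10$. On the model of Theorem 2(c), deterministic CFG then improves every sample, whereas stochastic CFG makes nearly every sample misclassified.

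#### 3.2.3 Reward guidance with a linear reward

For $f(x)=\langle\lambda,x\rangle$, reward guidance at $w=1$ samples the tilt $p^{\sf wt}\propto e^{\langle\lambda,x\rangle}p$ exactly.

**Corollary 3 (Exponential tilting).** *In this setting, Assumption 1 implies $\mathsf{win}\ge1/\kappa$. If $\kappa\le e^\pi$, then $\mathsf{win}=1$. For every $\kappa>e^\pi$ and $d\ge2$, some instance has $\mathsf{win}<1$.*

## 4 Other related work

Azangulov et al. (2025) independently obtained the average guarantee for CFG, together with a high-probability lower bound on the guided classifier probability. Their bound does not compare paired samples. Bradley and Nakkiran (2024) and Chidambaram et al. (2024) showed that CFG does not generally sample a tilted distribution. The latter also analyzed overshoot, which is the effect we exploit in Theorem 2(c). More recently, Cao, Wu and Chandramoorthy (2026) studied the support of guided samples, and Jiang and Ma (2026) derived a path-integral formula for the law of deterministic CFG.

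Our tools come from probability and operator theory. The shared-noise coupling of exponential tilts in Corollary 3 is the parallel coupling of Klartag and Lehec (2025). Kim and Milman (2012) and Mikulincer and Shenfeld (2024) bounded the norms of Jacobians of diffusion transport maps. Lavenant and Santambrogio (2022) showed that the deterministic map need not be an optimal transport. Our question depends on how far such Jacobians turn vectors. The elementary bounds behind $\gamma$ and $\rho$ go back to the Kantorovich inequality and to Krein (1969).

The matrix $\mathsf T$ is the Stein kernel of Fathi (2019), built from the moment maps of Cordero-Erausquin and Klartag (2015). For Hessian bounds on moment maps, see Klartag (2014) and Fathi and Mikulincer (2022). We include a proof of the version we need and claim no novelty for it.

## 5 Analysis

### 5.1 Preliminaries

Translating the data by $x_0$ replaces $\theta_s$ with $\theta_s+sx_0$. Scaling the data by $\sqrt\alpha$ replaces it with $\theta_{\alpha s}/\sqrt\alpha$. Both operations preserve the form of (2), so we assume $\alpha=1$ and $\nabla V(0)=0$. Put

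$$
a_s=\frac1{\kappa+s},\qquad b_s=\frac1{1+s},\qquad \beta_s=\frac{a_s+b_s}2 .
$$

Note that $\int_0^\infty(b_s-a_s)\,ds=\log\kappa$ and $\int_0^\infty b_s^2\,ds=1$. The next lemma is proved in Appendix A.1.

**Lemma 2.** *Let $q\propto e^{-U}$, where $U$ is smooth and $b^{-1}I\preceq\nabla^2U\preceq a^{-1}I$. There is a random pair $(X,\mathsf T)$, with $X\sim q$ and $\mathsf T$ symmetric, such that $aI\preceq\mathsf T\preceq bI$ and*

$$
\operatorname{Cov}(\phi(X),X)=\mathbb E[\mathsf T\nabla\phi(X)]
$$

*for every $C^1$ function $\phi$ whose value and gradient grow at most exponentially.*

The lemma applies to the posterior at time $s$ with $(a,b)=(a_s,b_s)$. It gives

$$
a_sI\preceq\Sigma_s\preceq b_sI,\qquad
g_s=\frac{\mathbb E_{s,\theta}[e^{\varsigma f}\mathsf T\nabla f]}{\mathbb E_{s,\theta}[e^{\varsigma f}]},\qquad
\|\nabla^3\Lambda_s\|\le(b_s-a_s)\sqrt{b_s}, \tag{4}
$$

where the last norm is that of a trilinear form. The first two claims follow by taking $\phi$ linear and $\phi=e^{\varsigma f}$.

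For the third, take unit vectors $u_1,u_2,u_3$ and set $X_i=\langle u_i,X-m_s\rangle$. Then

$$
\nabla^3\Lambda_s[u_1,u_2,u_3]=\mathbb E[X_1X_2X_3]
=\mathbb E[(u_1^\top\mathsf Tu_2)X_3]+\mathbb E[(u_1^\top\mathsf Tu_3)X_2].
$$

Since the $X_i$ are centered, we may replace $\mathsf T$ by $\mathsf T-\beta_sI$. Each term is then at most $\frac12(b_s-a_s)\sqrt{b_s}$ in absolute value.

Integration by parts also gives $\mathbb E_{s,0}\langle X,\nabla V(X)+sX\rangle=d$. Hence

$$
\|m_s(0)\|^2\le\mathbb E_{s,0}\|X\|^2\le d\,b_s. \tag{5}
$$

Finally, if $aI\preceq\mathsf T\preceq bI$ and $\|z\|=1$, then $\mathsf Tz$ lies in the ball with center $\frac{a+b}2z$ and radius $\frac{b-a}2$. Therefore

$$
\angle(z,\mathsf Tz)\le\arcsin\frac{b-a}{b+a}. \tag{6}
$$

In the plane, rotating the eigenbasis of a matrix with eigenvalues $a,b$ makes $\mathsf Tz$ trace the whole boundary circle. So equality in (6) is attained on either side of $z$.

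### 5.2 Proof of Lemma 1

The assertion about $g_s$ follows from (4) and (6). By (4), $m_s$ is Lipschitz and the smooth field $g_s$ satisfies $\|g_s\|\le b_s\|\nabla f\|_\infty$. After subtracting $W$, equation (2) is therefore an ODE with a unique global solution for each continuous noise path. The Alekseev–Gröbner variation-of-constants formula gives

$$
\theta^w_\tau-\theta^0_\tau=w\int_0^\tau\Phi_\tau(s,\theta^w_s)\,g_s(\theta^w_s)\,ds. \tag{7}
$$

Along the restarted trajectory, $\partial_\tau\Phi_\tau=\Sigma_\tau\Phi_\tau$, so

$$
\partial_\tau(b_\tau\Phi_\tau)=(\Sigma_\tau-b_\tau I)(b_\tau\Phi_\tau).
$$

The coefficient is negative semidefinite, and its norm is at most the integrable function $b_\tau-a_\tau$. Thus $\|b_\tau\Phi_\tau(s,z)\|\le b_s$, and $b_\tau\Phi_\tau$ converges locally uniformly in $(s,z)$. The limit $\Psi$ is continuous and invertible, with $\|\Psi(s,z)\|\le b_s$. Multiplying (7) by $b_\tau$ and applying dominated convergence proves (3).

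For a nonzero vector $v$, the direction $n=\Phi_\tau v/\|\Phi_\tau v\|$ satisfies

$$
\dot n=(I-nn^\top)(\Sigma_\tau-\beta_\tau I)n.
$$

Its speed is at most $(b_\tau-a_\tau)/2$, so its path on the sphere has length at most $\rho$. ∎

### 5.3 Proof of Theorem 1

**Step 1: improvement of every sample.** Under the hypothesis of (a), Lemma 1 and the triangle inequality for angles give

$$
\langle\nabla f(y),\Psi\mathsf T\nabla f(x)\rangle\ge0\qquad\text{for all }x,y.
$$

By (3), $\langle\nabla f(y),Y^w-Y^0\rangle\ge0$ for all $y$. Integrating along the segment from $Y^0$ to $Y^w$ proves (a).

**Step 2: improvement of every quantile.** We apply the Itô argument of Jiao, Chen and Li (2025) to a different test function. Let $\chi$ be smooth, bounded and nondecreasing, with bounded derivative. The function $h_s(\theta)=\mathbb E_{s,\theta}[\chi(f)]$ solves $\partial_sh+\langle m_s,\nabla h\rangle+\frac12\Delta h=0$. Hence

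$$
\mathbb Eh_\tau(\theta^w_\tau)-\mathbb E\chi(f(Y^0))
=w\,\mathbb E\int_0^\tau\langle\nabla h_s,g_s\rangle(\theta^w_s)\,ds .
$$

By Lemma 2, $\nabla h_s=\mathbb E_{s,\theta}[\chi'(f)\mathsf T\nabla f]$. Any two vectors of the form $\mathsf T\nabla f(x)$ make an angle of at most $\omega+2\gamma$. Under the hypothesis of (c), the integrand is therefore nonnegative.

By (4) and (5), $m_\tau(\theta^w_\tau)\to Y^w$ and the posterior covariance tends to zero. Thus $h_\tau(\theta^w_\tau)\to\chi(f(Y^w))$, and bounded convergence proves (c).

**Step 3: a supermartingale for each push.** Assume the hypothesis of (b). Write $\xi_s=wg_s(\theta^w_s)$, and let $n_s$ be its direction, or a fixed unit vector if $\xi_s=0$. Fix $s$. Along the unguided trajectory restarted from $(s,\theta_s^w)$, define

$$
v_\tau=\Phi_\tau n_s/\beta_s,\qquad y_\tau=\Sigma_\tau v_\tau .
$$

Then $\dot v_\tau=y_\tau$ and $\|v_\tau\|\le2/b_\tau$. Both $y_\tau$ and $\beta_\tau v_\tau$ converge to $y^s_\infty=\Psi(s,\theta_s^w)n_s/\beta_s$.

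Differentiate $\partial_\tau\Lambda=-\frac12(\Delta\Lambda+\|\nabla\Lambda\|^2)$ twice and apply Itô's formula. This gives $d\Sigma_\tau=\nabla^3\Lambda_\tau[dW_\tau]-\Sigma_\tau^2d\tau$, and hence

$$
dy_\tau=\nabla^3\Lambda_\tau[v_\tau,dW_\tau].
$$

Now set

$$
q^s_\tau=2\langle y_\tau,\beta_\tau v_\tau-n_s\rangle-a_\tau b_\tau\|v_\tau\|^2+\frac{a_sb_s}{\beta_s^2}.
$$

This process is uniformly bounded. Its initial and limiting values are

$$
q^s_s=0,\qquad
q^s_\infty=\|y^s_\infty-n_s\|^2-\Big(\frac{b_s-a_s}{b_s+a_s}\Big)^2
\ge\|y^s_\infty-n_s\|^2-\sin^2\gamma. \tag{8}
$$

Using $\dot a=-a^2$ and $\dot b=-b^2$, we compute

$$
dq^s_\tau=2\beta_\tau\,v_\tau^\top(\Sigma_\tau-a_\tau I)(\Sigma_\tau-b_\tau I)v_\tau\,d\tau
+2\nabla^3\Lambda_\tau[v_\tau,\beta_\tau v_\tau-n_s,dW_\tau]. \tag{9}
$$

By (4), the drift is nonpositive. Since $\|\beta_\tau v_\tau-n_s\|\le3$, the diffusion coefficient has norm at most

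$$
\sigma_\tau=\frac{12(b_\tau-a_\tau)}{\sqrt{b_\tau}},
\qquad\text{and}\qquad\int_0^\infty\sigma_\tau^2\,d\tau\le144\log\kappa .
$$

**Step 4: adding up the pushes.** Define

$$
A_\tau=\int_0^\tau\beta_s\|\xi_s\|\,ds,\qquad N_\tau=\int_0^\tau q^s_\tau\,dA_s .
$$

Here $A_\infty\le w\|\nabla f\|_\infty$, so $N_\tau\to N_\infty=\int_0^\infty q^s_\infty\,dA_s$.

Let $\nu$ be the direction of any nonzero gradient of $f$, and put $\eta=\cos(\omega+\gamma)>0$. The circular cone of half-angle $\omega+\gamma$ about $\nu$ is convex. Lemma 1 therefore gives $\langle\nu,n_s\rangle\ge\eta$ whenever $\xi_s\ne0$. Since $\delta=\eta^2-\sin^2\gamma$, it follows from (8) that

$$
\langle\nu,y^s_\infty\rangle\ge\eta-\|y^s_\infty-n_s\|
\ge\frac{\eta^2-\|y^s_\infty-n_s\|^2}{2\eta}\ge\frac{\delta-q^s_\infty}{2\eta}.
$$

By (3), $Y^w-Y^0=\int_0^\infty y^s_\infty\,dA_s$. On the event $\{N_\infty\le\delta A_\infty\}$, this displacement has nonnegative inner product with every gradient of $f$. As in Step 1, we obtain

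$$
\mathsf{win}\ge\mathbb P(N_\infty\le\delta A_\infty). \tag{10}
$$

**Step 5: bounding the probability in (10).** The coefficients in (9) are bounded and jointly measurable, and $q_s^s=0$. By the stochastic Fubini theorem, $N$ is an Itô process with nonpositive drift, whose diffusion coefficient has norm at most $\sigma_\tau A_\tau$.

For $\epsilon>0$, let $Z_\tau=N_\tau/(A_\tau+\epsilon)$. It starts at zero, has nonpositive drift whenever $Z_\tau\ge0$, and has diffusion coefficient of norm at most $\sigma_\tau$. Let $T$ be the first time it reaches $\delta$.

On $(-\infty,\delta]$, define $F(z)=\cos(\pi\max\{z,0\}/(2\delta))$. Its derivative is Lipschitz, nonpositive, and zero for $z\le0$. Also $F''\ge-\pi^2F/(4\delta^2)$ almost everywhere. By Itô's formula,

$$
F(Z_{\tau\wedge T})\exp\Big(\frac{\pi^2}{8\delta^2}\int_0^{\tau\wedge T}\sigma_s^2\,ds\Big)
$$

is a bounded submartingale starting at one. Since $F\le1$ and $F(\delta)=0$, we get $\mathbb P(T=\infty)\ge\kappa^{-18\pi^2/\delta^2}$.

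On $\{T=\infty\}$ we have $N_\infty\le\delta(A_\infty+\epsilon)$. Letting $\epsilon\downarrow0$ and using (10) proves (b), because $18\pi^2<180$. ∎

### 5.4 Proof of Theorem 2

It suffices to take $d=2$, since independent standard Gaussian coordinates can be appended. We construct a quality function whose guidance acts as one early push, and a base distribution that turns this push too far.

Choose $1<\underline h<\overline h<\kappa$, or $\underline h=\overline h=1$ if $\kappa=1$. Let $\gamma'$ and $\rho'$ be the angles associated with the ratio $\overline h/\underline h$. Let $\mathcal H$ be the set of symmetric matrices with eigenvalues $\underline h$ and $\overline h$.

For $H_0\in\mathcal H$, let $\mathcal V(H_0)$ consist of the smooth potentials $V$ such that $I\preceq\nabla^2V\preceq\kappa I$, $\nabla V(0)=0$, and $V(x)=\frac12x^\top H_0x$ outside a compact set. The following lemma is proved in Appendix A.2.

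**Lemma 3.** *Fix $H_0\in\mathcal H$ and $\epsilon>0$.*

*(a) For every unit vector $u$, some $V\in\mathcal V(H_0)$ has this property: with positive probability, $\Psi(0,0)u$ is within angle $\epsilon$ of $u$ rotated counterclockwise by $\rho'$.*

*(b) For every $H_1\in\mathcal H$ and $D>0$, some $V\in\mathcal V(H_0)$ satisfies*

$$
\mathbb P\Big(\sup_{\|z\|\le D}\|\Psi(0,z)-H_1^{-1}\|\le\epsilon\Big)\ge1-\epsilon .
$$

**Step 1: choosing the directions.** Decreasing $\omega$ or $\kappa$ only strengthens the assumptions. By doing so if necessary, and taking $\overline h/\underline h$ close to $\kappa$, we arrange that the relevant angle lies in $(\pi/2,\pi)$. This angle is $\omega+\gamma'+\rho'$ for (a), and $\omega+2\gamma'$ for (b) and (c).

Let $u$ be the unit vector of polar angle $\omega+\gamma'$. By the equality case of (6), there are $H_0,H_1\in\mathcal H$ such that $H_0u$ has polar angle $\omega$ and $H_1^{-1}u$ has polar angle $\omega+2\gamma'$.

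**Step 2: choosing the quality function.** Fix $V\in\mathcal V(H_0)$. For a parameter $L\to\infty$, put $\lambda_1=LH_0u$ and $\lambda_2=(1,0)$, and define

$$
f(x)=\varsigma\log\Big(1+\sum_{i=1}^2e^{k_i+\varsigma\langle\lambda_i,x\rangle}\Big),\qquad
k_1=KL-\tfrac12L^2u^\top H_0u .
$$

The gradients of $f$ are bounded positive combinations of $\lambda_1$ and $\lambda_2$, so Assumption 2 holds. For $\varsigma=-1$, the function $e^f$ is the Bayes probability of the class with law $p$. The other two classes have densities proportional to $e^{-\langle\lambda_i,x\rangle}p$, and the $k_i$ determine the priors.

We use two choices of parameters.

- *Weak push:* either sign, $K=-1$ and $k_2=-2L$.
- *Strong push:* $\varsigma=-1$, with $K>0$ and $k_2$ independent of $L$.

By (2), $g_s=P_1G_1+P_2G_2$, where

$$
P_i=\frac{e^{\ell_i}}{1+e^{\ell_1}+e^{\ell_2}},\qquad
\ell_i=k_i+\Lambda_s(\theta+\varsigma\lambda_i)-\Lambda_s(\theta),\qquad
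G_i=\varsigma\big(m_s(\theta+\varsigma\lambda_i)-m_s(\theta)\big).
$$

In particular, $\|G_i\|\le b_s\|\lambda_i\|$.

The function $V-\frac12x^\top H_0x$ and its gradient are bounded. Comparison with a Gaussian integral shows that $\Lambda_s(\theta)$ equals $\frac12\theta^\top(H_0+sI)^{-1}\theta+O(1)$, up to a function of $s$ alone. Integration by parts shows that $m_s(\theta)=(H_0+sI)^{-1}\theta+O(1)$. With $u_s=(H_0+sI)^{-1}H_0u$, we obtain

$$
\begin{gathered}
\ell_1=KL-\tfrac12L^2s\langle u,u_s\rangle+\varsigma L\langle u_s,\theta\rangle+O(1),\\
\ell_2=k_2+O(1+b_s\|\theta\|),\qquad G_1=Lu_s+O(1),
\end{gathered} \tag{11}
$$

uniformly in $s,\theta,L$. Moreover, $\langle u,u_s\rangle\ge b_s$ and $\|u_s\|\le\kappa b_s$.

**Step 3: reducing guidance to one push.** Fix a noise path for which $Y^0$ exists, so that $\sup_sb_s\|\theta^0_s\|<\infty$. The error terms below may depend on this path, but are uniform in time. Along the guided trajectory, put

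$$
I_i(\tau)=w\int_0^\tau b_sP_i\|G_i\|\,ds .
$$

By (7) and the bounds on $G_i$,

$$
b_s\|\theta^w_s-\theta^0_s\|\le I_1(s)+I_2(s),\qquad I_2(\infty)\le w,\qquad
\dot I_1\le w\kappa Lb_s^2e^{\ell_1}. \tag{12}
$$

Stop when $I_1$ reaches $1/4$ for the weak push, or $K+1$ for the strong push. Until then, $b_s\|\theta^w_s\|=O(1)$, and so $\ell_2=k_2+O(1)$.

Let $s_L=L^{-1/2}$. Before stopping, (11) gives $\ell_1\le-L^{3/2}/5$ for $s\ge s_L$ and large $L$. For $s\le s_L$, we have $G_1=L(u+o(1))$ and $\theta^0_s=o(1)$, and the Jacobians in (7) are $I+O(s_L)$. Hence, for $s\le s_L$ and before stopping,

$$
\begin{gathered}
\dot I_1=wLP_1(1+o(1)),\qquad \theta^w_s=I_1(s)u+o(1),\\
\ell_1/L=K-\tfrac12Ls(1+o(1))+\varsigma I_1(s)+o(1).
\end{gathered} \tag{13}
$$

For the weak push, these bounds give $\ell_1\le-L/2$ throughout. For the strong push, they give $\ell_1\le-L/4$ whenever $I_1\ge K+1/2$. In both cases, the last inequality in (12) shows that stopping never occurs for large $L$.

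Put $\zeta=I_1(s_L)$. By (3), (13) and the continuity of $\Psi$,

$$
Y^w-Y^0=\int_0^\zeta\Psi(0,zu)u\,dz+o(\zeta)+E,\qquad
\|E\|\le I_2(\infty)+w\kappa Le^{-L^{3/2}/5}. \tag{14}
$$

**Step 4: the weak push, and parts (a) and (b).** Here $\zeta\to0$ by (12). Applying (13) on $[0,L^{-2}]$ gives $\zeta\ge e^{-L-o(L)}$, whereas $I_2(\infty)=O(e^{-2L})$. Thus

$$
(Y^w-Y^0)/\zeta\longrightarrow\Psi(0,0)u .
$$

Since $k_1\le-L^2/2$ and $k_2=-2L$, the direction of $\nabla f$ tends to $\lambda_2$ uniformly on bounded sets. So if $\langle\lambda_2,\Psi(0,0)u\rangle<0$, then $f(Y^w)<f(Y^0)$ for all large $L$. By Fatou's lemma,

$$
\liminf_{L\to\infty}(1-\mathsf{win})\ge\mathbb P\big(\langle\lambda_2,\Psi(0,0)u\rangle<0\big).
$$

With the angles of Step 1, Lemma 3(a) makes the right side positive in case (a). Lemma 3(b) makes it arbitrarily close to one in case (b).

**Step 5: the strong push, and part (c).** For $s\le K/((w+1)L)$, equation (13) gives $I_1(s)\le wLs+o(1)$, and then $\ell_1/L\ge K/(2w+2)-o(1)$. Hence $P_1\to1$ uniformly on this interval, and

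$$
\frac{wK}{w+1}-o(1)\le\zeta\le K+1 .
$$

Set $\eta_0=-\frac12\langle\lambda_2,H_1^{-1}u\rangle>0$, $D=\sqrt{6/\varepsilon}$ and $k_2=-D-\log(2/\varepsilon)$. Choose $K$ so that

$$
\frac{\eta_0wK}{w+1}>w+2D+\log\frac2{\varepsilon^2}.
$$

Then choose $V$ by Lemma 3(b) so that, with probability at least $1-\varepsilon/3$,

$$
\langle\lambda_2,\Psi(0,zu)u\rangle\le-\eta_0\qquad\text{for all }z\in[0,K+1].
$$

By (5), we also have $\|Y^0\|\le D$ with probability at least $1-\varepsilon/3$.

On the intersection of these events, $1/p(c\mid Y^0)\le1+\varepsilon/2+o(1)$. On the same intersection, (14) gives $k_2-\langle\lambda_2,Y^w\rangle>\log(1/\varepsilon)$ for all large $L$, so $p(c\mid Y^w)<\varepsilon$. Fatou's lemma proves (c) for a sufficiently large fixed $L$. ∎

## 6 Conclusion

We have located the boundaries at which the worst-case win rate of guidance leaves one and reaches zero. Neither depends on the guidance scale. An improvement on average can therefore coexist with harm to nearly every sample, even for a well-conditioned target class and exact scores.

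We have not determined the value of the worst-case win rate in the middle phase, or whether it is positive on the curve $\omega+2\gamma=\pi/2$ when $\kappa>1$. We also do not claim that the condition for the deterministic sampler is sharp.

## A Proofs of the auxiliary lemmas

### A.1 Proof of Lemma 2

We use Caffarelli's contraction theorem in the following form (Caffarelli, 2000; see also Chewi and Pooladian, 2023). Let $e^{-U_1}$ and $e^{-U_2}$ be probability densities with finite second moments. Suppose that $\nabla^2U_1\preceq C_1I$ and $\nabla^2U_2\succeq C_2I$ in the sense of distributions, with $C_1,C_2>0$. Then the Brenier map from the first to the second is $\sqrt{C_1/C_2}$-Lipschitz. This map is the unique gradient of a convex function that transports one to the other.

Translate $q$ to have mean zero. Let $\mathcal C$ be the set of $a$-strongly convex functions $\varphi$ with $b$-Lipschitz gradient, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. It is convex, and compact under locally uniform convergence.

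For $\varphi\in\mathcal C$, let $Z$ have density proportional to $e^{-\varphi}$. The Brenier map from the law of $Z$ to $q$ is $b$-Lipschitz, and its inverse is $a^{-1}$-Lipschitz. It therefore equals $\nabla\widetilde\varphi(\cdot-z_0)$ for unique $\widetilde\varphi\in\mathcal C$ and $z_0\in\mathbb R^d$. Since $\mathbb E\nabla\widetilde\varphi(Z-z_0)=0$, strong convexity gives

$$
a\|z_0\|\le\|\mathbb E\nabla\widetilde\varphi(Z)\|\le b\sqrt{d/a}. \tag{15}
$$

The map $\varphi\mapsto\widetilde\varphi$ is continuous. Indeed, if $\varphi_n\to\varphi$, the corresponding densities converge in total variation. By compactness and (15), the Brenier maps have locally uniform subsequential limits. Each limit is the gradient of a convex function and transports the limiting density to $q$, so uniqueness identifies it.

The Schauder–Tychonoff theorem gives a fixed point $\widetilde\varphi=\varphi$. As $\mathbb E\nabla\varphi(Z)=0$, inequality (15) forces $z_0=0$. Set $X=\nabla\varphi(Z)$ and $\mathsf T=\nabla^2\varphi(Z)$, which exists almost surely. Integration by parts against $e^{-\varphi}$ yields $\mathbb E[X\phi(X)]=\mathbb E[\mathsf T\nabla\phi(X)]$. ∎

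### A.2 Proof of Lemma 3

If $\kappa=1$, take $V=\|x\|^2/2$, for which $\Psi(0,z)=I$. Assume now that $\kappa>1$.

**Step 1: prescribing the Hessian on large balls.** Let $H_1,\dots,H_n\in\mathcal H$. Take a smooth function $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Define

$$
V(x)=\tfrac12x^\top H_0x+\tfrac12\sum_{j=1}^n\chi\Big(\iota\log\frac{\|x-x_j\|}R\Big)(x-x_j)^\top(H_j-H_0)(x-x_j),
$$

where $x_1=0$ and the centers are far enough apart that the summands have disjoint supports.

At each point, $\nabla^2V$ is within $O(\iota)$ of a convex combination of $H_0$ and one $H_j$, uniformly in $R$. Thus $V\in\mathcal V(H_0)$ for a small fixed $\iota>0$.

The function $y\mapsto V(x_j+y)-V(x_j)-\langle H_0x_j,y\rangle$ equals $\frac12y^\top H_jy$ for $\|y\|\le R$, and is everywhere at least $\frac12\|y\|^2$. Dominated convergence gives

$$
\Sigma_s\big((H_0+sI)x_j+z\big)\longrightarrow(H_j+sI)^{-1}\qquad\text{as }R\to\infty, \tag{16}
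$$

uniformly for $(s,z)$ in compact sets.

**Step 2: stability of the Jacobian.** For measurable symmetric matrices $a_sI\preceq M_s\preceq b_sI$, solve $\dot\Phi=M\Phi$ with $\Phi_0=I$, and put $\Psi[M]=\lim_s b_s\Phi_s$. The propagators of $M_s-b_sI$ are contractions. Duhamel's formula therefore gives

$$
\|\Psi[M]-\Psi[M']\|\le\int_0^\infty\|M_s-M'_s\|\,ds, \tag{17}
$$

and the integrand is at most $b_s-a_s$.

**Step 3: proof of (b).** Take $n=1$. By (4) and (5), $\|m_s(\theta)\|\le\sqrt2+\|\theta\|$. For a fixed noise path, the trajectories started from $\|z\|\le D$ are thus bounded on finite time intervals, uniformly in $R$.

For $M_s=(H_1+sI)^{-1}$, we have $\Phi_s=(H_1+sI)H_1^{-1}$ and $\Psi[M]=H_1^{-1}$. Equations (16) and (17) show that $\sup_{\|z\|\le D}\|\Psi(0,z)-H_1^{-1}\|\to0$ almost surely as $R\to\infty$. This proves (b).

**Step 4: proof of (a).** Let $\phi_0$ be the polar angle of $u$, and put

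$$
\phi_s=\phi_0+\frac12\int_0^s\Big(\frac1{\underline h+\tau}-\frac1{\overline h+\tau}\Big)d\tau .
$$

Let $H(s)\in\mathcal H$ have its $\underline h$-eigenvector at polar angle $\phi_s+\pi/4$, and set $M_s=(H(s)+sI)^{-1}$. Under $\dot v=M_sv$, a vector of polar angle $\phi_s$ has angular velocity $\dot\phi_s$. So $\Psi[M]u$ has polar angle $\phi_\infty=\phi_0+\rho'$.

It remains to make $\int_0^\infty\|\Sigma_s(\theta^0_s)-M_s\|\,ds$ arbitrarily small with positive probability. Choose $S$ so that $\int_S^\infty(b_s-a_s)\,ds$ is small. Approximate $H(s)$ on $[0,S]$ by a step function with values $H_1,\dots,H_n\in\mathcal H$, and apply Step 1 with large $R$.

Take a continuous path starting at zero that equals $(H_0+sI)x_j$ on the $j$th time interval, except during short transitions. By (16) and $\|\Sigma_s\|\le1$, the integral is small along this path. By continuity, it is also small along all paths sufficiently close to it on $[0,S]$.

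The process $\theta^0$ has the law of $sX+W_s$, so this set of paths has positive probability. Equation (17) finishes the proof. ∎

## B Proofs of the corollaries

### B.1 Proof of Corollary 1

Translate so that $\mu_c=0$, and let $\mathcal P$ be the convex hull of all the means. With priors $p_j$, define

$$
\bar\mu_t(z)=\nabla_z\log\sum_jp_j\exp\big(\langle\mu_j,z\rangle-t\|\mu_j\|^2/2\big).
$$

Then $\nabla f=-\bar\mu_1$ takes values in $-\mathcal P$. Sufficiency follows from Theorem 1(a) with $\kappa=1$ and $\omega=\pi/2$.

For necessity, put $Z_t=\sqrt t\,Y^w_t$. By (1),

$$
dZ_t=-w\bar\mu_t(Z_t)\,dt+dB_t,\qquad Y^w=Z_1,\qquad Y^0=Y^w+w\int_0^1\bar\mu_t(Z_t)\,dt .
$$

The drift is bounded, so by Girsanov's theorem $Z$ has full support among continuous paths starting at zero.

As the mean map of a finite exponential family, $\bar\mu_t$ is a diffeomorphism from the span of the means onto the relative interior of $\mathcal P$. It depends smoothly on $t$. For each $\mu$ in that relative interior, there is thus a continuous path $z_t$ with $\bar\mu_t(z_t)=\mu$. We can modify it near its endpoints to start at zero and end at any given point. Hence the support of $(Y^w,Y^0-Y^w)$ is $\mathbb R^d\times w\mathcal P$.

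If $\mathsf{win}=1$, it follows that $f(x+w\mu)\le f(x)$ for all $x$ and all $\mu\in\mathcal P$. Since $0\in\mathcal P$, we may shrink $\mu$ to zero and obtain $\langle\bar\mu_1(x),\mu\rangle\ge0$. The range of $\bar\mu_1$ is dense in $\mathcal P$, so $\langle\mu_i,\mu_j\rangle\ge0$ for all $i,j$. ∎

### B.2 Proof of Corollary 2

Let $Z_s=Y^w_t/\sqrt{1-t}$, with $s=t/(1-t)$. The guided ODE becomes

$$
\dot Z_s=\frac{(m_s+wg_s)(\sqrt s\,Z_s)}{2\sqrt s},
$$

and its output is $\lim_s\sqrt{b_s}Z_s$. The normalizations of Section 5.1 preserve this form as well.

For $w=0$, equations (4) and (5) show that $y_s=\sqrt{b_s}Z_s$ satisfies

$$
2\|\dot y_s\|\le b_s\sqrt{d/s}+(b_s-a_s)\|y_s\|.
$$

Both coefficients are integrable, so the unguided output exists.

The unguided Jacobian now solves $\dot\Phi=\frac12\Sigma\Phi$. As in Section 5.2, $\sqrt{b_\tau}\Phi_\tau$ converges to a matrix $\Psi^{\sf ode}$ of norm at most $\sqrt{b_s}$, which turns vectors by at most $\rho/2$. Variation of constants expresses the difference between the outputs as the absolutely convergent integral

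$$
w\int_0^\infty\Psi^{\sf ode}g_s\,\frac{ds}{2\sqrt s},
$$

evaluated along the guided trajectory. Step 1 of Section 5.3 now applies with $\rho/2$ in place of $\rho$. ∎

### B.3 Proof of Corollary 3

Here $g_s(\theta)=m_s(\theta+\lambda)-m_s(\theta)$. Thus $\theta^1_s+\lambda$ is the unguided trajectory started from $\lambda$, and

$$
f(Y^1)-f(Y^0)=\int_0^1\langle\lambda,\Psi(0,z\lambda)\lambda\rangle\,dz .
$$

By Lemma 1, this gain is nonnegative if $\rho\le\pi/2$, that is, if $\kappa\le e^\pi$.

In general, the gain is at most $\|\lambda\|^2$. Its mean is $\langle\lambda,m_0(\lambda)-m_0(0)\rangle\ge\|\lambda\|^2/\kappa$. Hence $\mathsf{win}\ge1/\kappa$.

If $\kappa>e^\pi$, apply Lemma 3(a) with $\rho'\in(\pi/2,\pi)$. It gives a planar potential for which $\langle u,\Psi(0,0)u\rangle<0$ with positive probability. By continuity of $\Psi$ and Fatou's lemma, $\mathsf{win}<1$ when $\lambda$ is a sufficiently small positive multiple of $u$. Appending Gaussian coordinates covers $d>2$. ∎
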